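# A short proof of the fixed point theorem for $S_2$–$S_p$ minimization over the positive semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Xiu and Peng showed that, for $0<p<1$ and step sizes $0<\mu\le\|\mathcal A\|^{-2}$, every global solution of the Schatten $p$-regularized semidefinite least squares problem is a fixed point of a matrix thresholding map. They deduced a lower bound for its positive eigenvalues. We prove both statements on the whole range of step sizes from one identity, whose terms are all forced to vanish at a global solution. The proof uses the spectral theorem and one-variable calculus. It needs no trace inequality, no optimization over orthogonal matrices and no implicit function theorem. For $\mu<\|\mathcal A\|^{-2}$ it also shows that the map is single-valued at the solution and that the bound is strict. Both of these refinements can fail at $\mu=\|\mathcal A\|^{-2}$.

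**Keywords** $S_2$–$S_p$ minimization · Positive semidefinite cone · Thresholding operator · Fixed point · Eigenvalue bound

## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb S^n_+}\ f_\nu(X):=\|\mathcal A(X)-B\|_F^2+\nu\|X\|_{S_p}^p, \tag{1.1}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^{m_1\times m_2}$ is linear, $B\in\mathbb R^{m_1\times m_2}$, $\nu>0$ and $0<p<1$. Here $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices and $\mathbb S^n_+$ is its positive semidefinite cone. Eigenvalues are listed as $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$, and $\|X\|_{S_p}^p=\sum_i\lambda_i(X)^p$ on $\mathbb S^n_+$. The adjoint $\mathcal A^*$ and the operator norm $\|\mathcal A\|$ refer to the Frobenius inner products. For $\mu>0$ we write

$$A_\mu(X):=X+\mu\mathcal A^*(B-\mathcal A(X)).$$

The penalty in (1.1) favours solutions of low rank, which are sought, for example, in sensor network localization [9].

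For vectors, Chen, Xu and Ye [3] bounded the nonzero entries of local solutions from below, and Xu et al. [16] developed a thresholding theory for $p=1/2$. Building on [16] and on its matrix version [12], Chen, Xiu and Peng [4, Theorem 3.8] proved that a global solution $X^*$ of (1.1) is recovered by thresholding the eigenvalues of $A_\mu(X^*)$ whenever $0<\mu\le\|\mathcal A\|^{-2}$. Their argument follows a scalar stationary point by the implicit function theorem, optimizes the eigenvectors one at a time, and then passes through an auxiliary problem.

The shortest route we know from the literature combines three results:

- the surrogate function argument of [5];
- the scalar thresholding formula [1, 11], recalled in [14, Sect. 2];
- the proximal formula for spectral functions of Drusvyatskiy and Kempton [6, Theorem 4.1]; see also Lu et al. [10].

The last of these rests on the von Neumann–Theobald trace inequality. Since the theorem concerns *every* global solution, this route also needs the case of equality in that inequality. One can instead use the commutation principle [8, 13], which is proved by differentiating along the orthogonal group.

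In this paper we avoid both tools. We write the difference between the objective values at a matrix and at its thresholded image as a sum of nonnegative terms (Lemma 2.2). At a global solution all of them vanish. For $\mu<\|\mathcal A\|^{-2}$ the first term gives the fixed point equation immediately, and the endpoint follows by halving $\mu$ (Theorem 3.2). The proximal formula becomes a consequence (Corollary 3.3).

The ingredients are classical. The first half of the identity is the surrogate computation of [5, 4]. The second half expands a trace in two eigenbases, as in the proofs of Klein's inequality (see [2]) and of the Hoffman–Wielandt inequality [7]. The latter proof goes on to optimize over doubly stochastic matrices by Birkhoff's theorem. That step is unnecessary here, because the penalty can be averaged with the same weights and the result compared term by term. Single-valuedness below a critical step size is a general feature of forward–backward maps [15], and commutation is also read off from a proximal representation in [6, proof of Theorem 4.2]. Our contribution is the combination of these ideas into a short proof that relies on none of the cited results.

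Section 2 contains two lemmas. Section 3 proves the theorem and examines the endpoint, and Sect. 4 concludes.

## 2 Two lemmas

For $\tau>0$ and $t\in\mathbb R$, put

$$g_t(x):=x^2-2tx+\tau x^p\quad(x\ge0),\qquad \psi(x):=x+\frac{\tau p}{2}x^{p-1}\quad(x>0),$$

$$L:=[\tau(1-p)]^{1/(2-p)},\qquad t^*:=\frac{2-p}{2(1-p)}\,L. \tag{2.1}$$

The first lemma is the known scalar formula [1, 11, 4]. As usual, the jump is located by combining stationarity with a comparison against $x=0$.

**Lemma 2.1** *The function $\psi$ is a strictly increasing bijection from $[L,\infty)$ onto $[t^*,\infty)$. If $\psi^{-1}$ denotes its inverse, the set of minimizers of $g_t$ on $[0,\infty)$ is*

$$h_\tau(t):=\begin{cases}\{\psi^{-1}(t)\},& t>t^*,\\ \{0,L\},& t=t^*,\\ \{0\},& t<t^*.\end{cases} \tag{2.2}$$

*Proof* Substituting $\tau L^{p-1}=L/(1-p)$ gives

$$\psi(L)=t^*,\qquad g_t(L)=2L(t^*-t).$$

Also $\psi'(x)=1-\frac p2(L/x)^{2-p}>0$ for $x\ge L$, and $\psi(x)\to\infty$ as $x\to\infty$. This proves the first assertion.

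If $0$ minimizes $g_t$, then $g_t(L)\ge g_t(0)=0$, so $t\le t^*$. If $x>0$ minimizes $g_t$, then $g_t'(x)=2(\psi(x)-t)=0$ and

$$0\ge g_t(x)=g_t(x)-xg_t'(x)=x^p\,(L^{2-p}-x^{2-p}).$$

Hence $x\ge L$ and $t=\psi(x)\ge t^*$. So every minimizer lies in $h_\tau(t)$. A minimizer exists because $g_t$ is continuous and coercive, and at $t=t^*$ both candidates have value $0$. □

The second lemma is the identity on which the proof rests. By an *eigenvalue decomposition* we mean an expansion $\sum_i x_iu_iu_i^T$ in which $u_1,\dots,u_n$ is an orthonormal basis. No ordering is assumed.

**Lemma 2.2** *Let $\mu>0$, $\tau=\nu\mu$, $X\in\mathbb S^n_+$ and $Y=A_\mu(X)$. Take any eigenvalue decompositions $X=\sum_i x_iu_iu_i^T$ and $Y=\sum_j y_jv_jv_j^T$, and let $Z=\sum_j z_jv_jv_j^T$ with all $z_j\ge0$. Then*

$$\begin{aligned}\mu\,[f_\nu(X)-f_\nu(Z)]={}&\Big(\|Z-X\|_F^2-\mu\|\mathcal A(Z-X)\|_F^2\Big)\\&+\sum_{i,j}(u_i^Tv_j)^2\,\big[g_{y_j}(x_i)-g_{y_j}(z_j)\big].\end{aligned} \tag{2.3}$$

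*Proof* Let $\Phi(W):=\|W\|_F^2-2\langle W,Y\rangle+\tau\|W\|_{S_p}^p$ and $D:=Z-X$. Since $X-Y=\mu\mathcal A^*(\mathcal A(X)-B)$, expanding the squares gives

$$\begin{aligned}\mu[f_\nu(Z)-f_\nu(X)]&=\mu\|\mathcal A(D)\|_F^2+2\langle X-Y,D\rangle+\tau\big(\|Z\|_{S_p}^p-\|X\|_{S_p}^p\big)\\&=\mu\|\mathcal A(D)\|_F^2-\|D\|_F^2+\Phi(Z)-\Phi(X).\end{aligned}$$

The numbers $w_{ij}:=(u_i^Tv_j)^2$ have all row and column sums equal to $1$, and $\langle X,Y\rangle=\sum_{i,j}w_{ij}x_iy_j$. Therefore

$$\Phi(X)=\sum_{i,j}w_{ij}\,g_{y_j}(x_i),\qquad \Phi(Z)=\sum_j g_{y_j}(z_j)=\sum_{i,j}w_{ij}\,g_{y_j}(z_j).$$

Substituting these expressions yields (2.3). □

## 3 Main results

We first define the thresholding operator and then prove the theorem.

**Definition 3.1** For $Y\in\mathbb S^n$ and $\tau>0$, let $\mathcal H_\tau(Y)$ be the set of all matrices $\sum_j z_jv_jv_j^T$, where $Y=\sum_j y_jv_jv_j^T$ is an eigenvalue decomposition and $z_j\in h_\tau(y_j)$ for each $j$.

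This is the operator of [4, Definition 3.3]. There, the value for $t>t^*$ is the root of $\psi(x)=t$ lying beyond $\bar x=(p/2)^{1/(2-p)}L$. Since $\bar x<L$ and $\psi'>0$ on $(\bar x,\infty)$, that root is $\psi^{-1}(t)$. The thresholding function of [4] also takes both values $0$ and $L$ at $t^*$, so the equation $X^*=\mathcal H_{\nu\mu}(A_\mu(X^*))$ in [4] means membership in this set.

Parts (i) and (ii) below contain [4, Theorem 3.8] in full. Part (iii) is a by-product of the proof.

**Theorem 3.2** *Let $X^*$ be a global solution of (1.1), and let $\mu>0$ satisfy $\mu\|\mathcal A\|^2\le1$. Put $Y=A_\mu(X^*)$ and $\tau=\nu\mu$, and let $L$ and $t^*$ be given by (2.1).*

(i) *$X^*\in\mathcal H_\tau(Y)$. More precisely, there is an orthonormal basis $v_1,\dots,v_n$ such that*

$$Y=\sum_i\lambda_i(Y)v_iv_i^T,\qquad X^*=\sum_i\lambda_i(X^*)v_iv_i^T,\qquad \lambda_i(X^*)\in h_\tau(\lambda_i(Y)).$$

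(ii) *For each $i$, exactly one of the inequalities $\lambda_i(X^*)>L$ and $\lambda_i(Y)\le t^*$ holds. Every positive eigenvalue of $X^*$ is at least $L$.*

(iii) *If $\mu\|\mathcal A\|^2<1$, then $\mathcal H_\tau(Y)=\{X^*\}$ and every positive eigenvalue of $X^*$ exceeds $L$.*

*Proof* Apply (2.3) to $X=X^*$, with any eigenvalue decompositions and any choice of $z_j\in h_\tau(y_j)$. The left side is nonpositive by optimality. On the right, the first term is at least $(1-\mu\|\mathcal A\|^2)\|Z-X^*\|_F^2\ge0$, and every summand is nonnegative by Lemma 2.1. All these terms therefore vanish, so

$$(1-\mu\|\mathcal A\|^2)\,\|Z-X^*\|_F^2=0,\qquad\text{and}\qquad x_i\in h_\tau(y_j)\ \text{ whenever } u_i^Tv_j\ne0. \tag{3.1}$$

If $\mu\|\mathcal A\|^2<1$, the first relation gives $Z=X^*$ for every $Z\in\mathcal H_\tau(Y)$. Thus $\mathcal H_\tau(Y)=\{X^*\}$, and in particular $X^*$ commutes with $Y$.

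Now let $\mu\|\mathcal A\|^2\le1$. The previous paragraph applies to the step size $\mu/2$, so $X^*$ commutes with $A_{\mu/2}(X^*)=\frac12(X^*+Y)$, and hence with $Y$. We may therefore take $u_i=v_i$ for all $i$, and the second relation in (3.1) gives $x_i\in h_\tau(y_i)$.

Number the basis so that the $y_i$ are nonincreasing, breaking ties by putting larger $x_i$ first. By (2.2), $y_i>y_j$ implies $x_i\ge x_j$, so the $x_i$ are nonincreasing too. This proves (i).

By (2.2) again, $x_i>L$ if $y_i>t^*$, and $x_i\in\{0,L\}$ otherwise. This proves (ii). Finally, $x_i=L$ forces $y_i=t^*$, and then the choices $z_i=0$ and $z_i=L$ give two distinct elements of $\mathcal H_\tau(Y)$. This is impossible when $\mu\|\mathcal A\|^2<1$, which completes (iii). □

The representation theorem [4, Theorem 3.4] now follows, together with its converse.

**Corollary 3.3** *For $Y\in\mathbb S^n$, $\nu>0$ and $0<p<1$, the set of global minimizers of $\|X-Y\|_F^2+\nu\|X\|_{S_p}^p$ over $\mathbb S^n_+$ is $\mathcal H_\nu(Y)$.*

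*Proof* Take $\mathcal A(X)=X$, $B=Y$ and $\mu=1$. Then $\|\mathcal A\|=1$ and $A_1(X)=Y$ for every $X\in\mathbb S^n$. By Theorem 3.2, each minimizer lies in $\mathcal H_\nu(Y)$. Conversely, if $Z\in\mathcal H_\nu(Y)$, the right side of (2.3) is nonnegative for every $X\in\mathbb S^n_+$, so $Z$ is a minimizer. □

*Remark 3.1* Part (iii) does not extend to $\mu\|\mathcal A\|^2=1$. Take $p=\frac12$, $\nu=2$ and $\mu=1$, so that $L=1$ and $t^*=\frac32$. By Corollary 3.3, the global solutions of

$$\min_{X\in\mathbb S^n_+}\ \big\|X-\tfrac32I\big\|_F^2+2\|X\|_{S_{1/2}}^{1/2}$$

are exactly the orthogonal projection matrices. They all have $A_1(X^*)=\frac32I$, so no single-valued version of $\mathcal H_\tau$ can fix all of them. Moreover, their positive eigenvalues equal $L$. Thus the alternative "zero or strictly greater than $L$" in [4, Remark 3.2] holds for every global solution when $\mu\|\mathcal A\|^2<1$, but can fail at the endpoint.

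## 4 Concluding remarks

We have derived the fixed point condition and the eigenvalue bound of [4], for all $0<p<1$ and $0<\mu\le\|\mathcal A\|^{-2}$, from the identity (2.3) and a short scalar computation. The only matrix facts used are that a symmetric matrix has an orthonormal eigenbasis and that two commuting symmetric matrices share one.

The simplification depends on the penalty being a sum over the eigenvalues, which is what permits the averaging in Lemma 2.2. The trace inequality approach of [6] is more general, since it covers all spectral functions. As in [4], the fixed point condition for (1.1) is a necessary one, and we do not address when it is sufficient for general $\mathcal A$.
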